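\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmq}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Omb}{\overline{\Omega}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Zv}{\mathbf{Z}}
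\newcommand{\zero}{\mathbf{0}}

\title{\bf A short proof of exact boundary controllability\\ for the inviscid, non-diffusive Boussinesq system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez-Cara, Santos and Souza showed that the velocity and the temperature of an inviscid Boussinesq fluid without heat diffusion are exactly controllable from the boundary. We give a short proof of their theorem, with the same $C^{2,\alpha}$ data and $C^{1,\alpha}$ solutions. It applies to every smooth bounded 2D or 3D domain, simply connected or not, provided that the control region meets each component of the boundary; this condition is necessary. The solution is obtained from Weber's formula, multiplied by one explicit cut-off function. The trajectory required by the return method is also constructed, so that no earlier controllability result is used.
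\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 93B05, 35Q31, 35Q35, 93C20

\section{Introduction}\label{Sec1}

Throughout, $\Om$ is a bounded connected open subset of $\R^N$, $N\in\{2,3\}$, with $C^\infty$ boundary $\Gamma$ and exterior unit normal $\nv$. We fix a relatively open set $\Gamma_0\subset\Gamma$, a vector $\kv\in\R^N$ and an exponent $\alpha\in(0,1)$. Bold letters stand for vectors, and the constant $C$ may change from line to line.

In the Boussinesq approximation, the velocity $\yv$, the pressure $p$ and the temperature $\theta$ of an ideal fluid that does not conduct heat obey
\begin{equation}\label{bous}
\left\{
\begin{array}{ll}
\yv_t+(\yv\cdot\nabla)\yv=-\nabla p+\kv\,\theta,\qquad \nabla\cdot\yv=0 &\text{in }\Om\times(0,T),\\[2pt]
\theta_t+\yv\cdot\nabla\theta=0 &\text{in }\Om\times(0,T),\\[2pt]
\yv\cdot\nv=0 &\text{on }(\Gamma\setminus\Gamma_0)\times(0,T),\\[2pt]
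\yv(\cdot,0)=\yv_0,\qquad \theta(\cdot,0)=\theta_0 &\text{in }\Om.
\end{array}
\right.
\end{equation}
We write $\|\cdot\|_{j,\alpha}$ for the norm of $C^{j,\alpha}(\Omb)$, for scalar and vector functions alike, and we put
\[
\Cv(j,\alpha,\Gamma_0):=\{\vv\in C^{j,\alpha}(\Omb;\R^N):\ \nabla\cdot\vv=0\text{ in }\Om,\ \ \vv\cdot\nv=0\text{ on }\Gamma\setminus\Gamma_0\}.
\]
Nothing is prescribed on $\Gamma_0$: the controls are read off afterwards as traces of the solution. The exact controllability problem is therefore a question of existence:
\begin{quote}\it
For two given states $(\yv_0,\theta_0)$ and $(\yv_1,\theta_1)$, does \eqref{bous} have a solution with
\begin{equation}\label{target}
\yv(\cdot,T)=\yv_1,\qquad \theta(\cdot,T)=\theta_1\quad\text{in }\Om\,?
\end{equation}
\end{quote}

For the Euler equations, the question was answered by Coron \cite{Coron93,Coron96} in dimension two, by means of his return method, and by Glass \cite{Glass97,Glass00} in dimension three. Both assume that
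\begin{equation}\label{H}
\Gamma_0\text{ meets every connected component of }\Gamma.
\end{equation}
Fern\'andez-Cara, Santos and Souza \cite[Theorem~1]{FSS} extended these results to \eqref{bous} in simply connected domains. Our purpose is to give a simpler proof of their theorem, in the following form.

\begin{thm}\label{main}
Assume \eqref{H}. Let $T>0$, $\yv_0,\yv_1\in\Cv(2,\alpha,\Gamma_0)$ and $\theta_0,\theta_1\in C^{2,\alpha}(\Omb)$. Then \eqref{bous}--\eqref{target} has a solution with
\[
\yv\in C^0([0,T];\Cv(1,\alpha,\Gamma_0)),\qquad \theta\in C^0([0,T];C^{1,\alpha}(\Omb)),\qquad p\in\mathcal{D}'(\Om\times(0,T)).
\]
\end{thm}

\begin{rmq}\label{necessary}
Condition \eqref{H} is necessary. Suppose that a component $\Sigma$ of $\Gamma$ misses $\Gamma_0$. For a solution in the above class, the particles that start on $\Sigma$ stay on $\Sigma$. By its equation, $\theta$ is $C^1$ on $\Omb\times[0,T]$ and constant along their paths. Thus $\theta_0\equiv1$ cannot be driven to $\theta_1\equiv0$.

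In \cite{FSS}, the hypotheses are that $\Om$ is simply connected and $\Gamma_0\ne\emptyset$. They imply \eqref{H} when $N=2$, and also when $N=3$ and $\Gamma$ is connected. For a domain such as a spherical shell, \eqref{H} has to be added to them. Hence Theorem~\ref{main} covers every case in which the conclusion of \cite[Theorem~1]{FSS} is true.
\end{rmq}

As in \cite{FSS}, a change of time scale reduces Theorem~\ref{main} to a statement about small data.

\begin{propo}\label{local}
Assume \eqref{H}. There is $\delta>0$ with the following property. If $\yv_0\in\Cv(2,\alpha,\Gamma_0)$, $\theta_0\in C^{2,\alpha}(\Omb)$ and $\|\yv_0\|_{2,\alpha}+\|\theta_0\|_{2,\alpha}\le\delta$, then \eqref{bous} with $T=1$ has a solution such that
\[
(\yv,\theta)\in C^0([0,1];C^2(\Omb;\R^{N+1})),\qquad p\in C^0([0,1];L^2(\Om)),\qquad (\yv,\theta)(\cdot,1)=(\zero,0).
\]
\end{propo}

The only earlier proof of this result that we know is the one in \cite{FSS}. It works with the vorticity, treats the two dimensions separately and takes its reference trajectories from Coron and Glass. The domain is flushed twice, first to remove the temperature and then to remove the vorticity. In 3D, both are split by a partition of unity, the pieces are discarded one at a time, and the vorticity must be shown to remain divergence-free.

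Our argument has three steps, which are the same in both dimensions.
\begin{itemize}
\item We find a potential flow under which no particle stays in $\Omb$. This takes a duality argument in a Lebesgue space and a connectedness argument, each of which handles interior and boundary particles together.
\item For a nearby velocity field, we solve the equations explicitly \emph{modulo gradients}. They are then linear ordinary differential equations along each particle path, with no constraint. We may therefore multiply the solution by a function that goes from $1$ to $0$ along each path and varies only outside $\Omb$. This removes velocity and temperature at once.
\item We apply the Leray projection and conclude by Schauder's theorem.
\end{itemize}
Since the velocity is never recovered from its curl in $\Om$, there are no circulations to correct, and simple connectedness plays no role. For $\theta_0=\theta_1=0$ the construction gives $\theta\equiv0$, so it also proves the theorems of Coron and Glass in these H\"older classes.

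Several ingredients come from earlier work. The use of a flushing potential flow, the extension of its perturbations beyond $\Om$ and the time scaling are due to Coron and Glass, and were adapted to \eqref{bous} in \cite{FSS}. Spanning properties such as Lemma~\ref{span} go back to \cite{CoronNS,Glass00}, and the open orbit argument in Lemma~\ref{flush} is standard in geometric control. The representation of the velocity modulo gradients is Weber's formula. Constantin \cite{Constantin} based a fixed-point proof of local existence on it, using the cancellation in Lemma~\ref{bilinear}; see also \cite{PR}. For linearized problems, transported quantities are cut off by partitions of unity in \cite{CMS,CFLMS}. The closest precedent for our second step is the proof of Lemma~7 in the work of Huang, Liu and Zhuo \cite{HLZ} on the Navier--Stokes equations. There, a one-form is transported modulo gradients by a prescribed smooth drift, and the control is a weight normalized along the particle paths. What we add is the use of such a weight inside the nonlinear Weber formula, buoyancy included, together with a short construction of the flushing flow. The local result of \cite{FSS} for fluids with heat diffusion is not considered here.

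Section~\ref{Sec2} lists the classical tools and constructs the reference trajectory. Section~\ref{Sec3} derives Theorem~\ref{main} from Proposition~\ref{local}, which is proved in Section~\ref{Sec4}.

\section{Preliminary results}\label{Sec2}

Fix an open ball $B\supset\Omb$. Let $P$ be the Leray projection, that is, the orthogonal projection in $\Lv^2:=L^2(\Om;\R^N)$ whose kernel is $\{\nabla q:q\in H^1(\Om)\}$. Fields in its range are divergence-free and tangent to $\Gamma$. We rely on three groups of textbook facts.

\medskip\noindent
{\bf (A) H\"older spaces} \cite[Chapter~6]{GT}. Higher order reflection across $\Gamma$ gives a linear extension operator $\pi:C^0(\Omb)\to C^0_c(B)$ that is bounded for the $C^0$ norms and for the $C^{2,\alpha}$ norms. We apply it to fields componentwise. Also, since $C^{2,\alpha}(\Omb)$ is compactly embedded in $C^2(\Omb)$,
\begin{equation}\label{interp}
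\|f\|_{C^2(\Omb)}\le\eta\|f\|_{2,\alpha}+C_\eta\|f\|_{L^2(\Om)}\qquad\text{for every }\eta>0.
\end{equation}

\noindent
{\bf (B) The Laplace equation} \cite{ADN,GT}. Let $E$ be the fundamental solution of $\Delta$ in $\R^N$. Then $\|E*f\|_{3,\alpha}\le C\|f\|_{C^{1,\alpha}(\overline B)}$ for $f$ supported in $B$. By the Schauder estimates for the Neumann problem, $P$ is bounded on $C^{2,\alpha}(\Omb;\R^N)$. For a smooth bounded connected open set $\OO$, put
\[
\NN(\OO):=\{\psi\in C^\infty(\overline\OO):\ \partial\psi/\partial\nv=0\text{ on }\partial\OO\}.
\]
Every $f\in C^\infty(\overline\OO)$ with zero mean equals $\Delta\psi$ for some $\psi\in\NN(\OO)$. For $N<r<\infty$, the $W^{2,r}$ estimate and Sobolev's embedding give
\begin{equation}\label{neumann}
\max_{\overline\OO}|\nabla\psi|\le C\|\Delta\psi\|_{L^r(\OO)}\qquad\forall\psi\in\NN(\OO).
\end{equation}

\noindent
{\bf (C) Flows.} Let $\uv$ be a continuous field on $\R^N\times[0,1]$ that vanishes for $\xv\notin B$ and satisfies $\|\uv(\cdot,t)\|_{C^{2,\alpha}(\R^N)}\le R$ for all $t$. Its flow $\Zv(\xv,s,t)$ is the position at time $s$ of the particle located at $\xv$ at time $t$:
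\[
\Zv_s=\uv(\Zv,s),\qquad \Zv(\xv,t,t)=\xv.
\]
The maps $\Zv(\cdot,s,t)$ preserve $\overline B$, the function $\Zv$ is $C^1$ in all its variables, and
\begin{equation}\label{flow}
\Zv_t+(\uv(\xv,t)\cdot\nabla)\Zv=\zero,\qquad \|\Zv(\cdot,s,t)\|_{C^{2,\alpha}(\overline B)}\le C(R).
\end{equation}
The flows of two such fields satisfy
\begin{equation}\label{stab}
\sup|\Zv-\widetilde\Zv|\le C(R)\sup|\uv-\widetilde\uv|.
\end{equation}
For the differentiability, see \cite[Chapter~V]{Hartman}. The identity in \eqref{flow} is the $t$-derivative of $\Zv(\Zv(\xv,t,s),s,t)=\xv$. The bounds follow from Gronwall's lemma, applied to the differential equation and to its first two derivatives in $\xv$.

\medskip
A product $f\nabla g$ is one derivative less regular than $g$. The projection gives this derivative back (compare \cite{Constantin}).

\begin{lemma}\label{bilinear}
For all $f,g\in C^{2,\alpha}(\Omb)$, we have $\|P(f\nabla g)\|_{2,\alpha}\le C\|f\|_{2,\alpha}\|g\|_{2,\alpha}$.
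\end{lemma}

\begin{proof}
Extend $f$ and $g$ by $\pi$ and put $\wv=f\nabla g$. The second derivatives of $g$ cancel in
\[
\zeta_{ij}:=\partial_jw_i-\partial_iw_j=\partial_jf\,\partial_ig-\partial_if\,\partial_jg.
\]
By (B), the field $\vv$ with components $v_i=\sum_j\partial_j(E*\zeta_{ij})$ thus satisfies $\|\vv\|_{2,\alpha}\le C\|f\|_{2,\alpha}\|g\|_{2,\alpha}$. But $\vv=\wv-\nabla(E*(\nabla\cdot\wv))$, so $P\wv=P\vv$, and $P$ is bounded on $C^{2,\alpha}$.
\end{proof}

\subsection{Construction of a trajectory}

Assume \eqref{H}. Choose $\sigma\in C_c^\infty(\Gamma_0)$, $\sigma\ge0$, not identically zero on any component of $\Gamma$, and push the boundary outwards by $\sigma$:
\[
\OO:=\Om\cup\{\xv+s\,\nv(\xv):\ \xv\in\Gamma,\ 0\le s<\sigma(\xv)\}.
\]
If $\sigma$ is small, $\OO$ is a smooth connected open set with $\overline\OO\subset B$, and $\partial\OO$ coincides with $\Gamma$ near $\Gamma\setminus\Gamma_0$. Consider the vector space
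\[
\HH:=\{\psi\in C_c^\infty(B):\ \Delta\psi=0\text{ in }\Om,\ \ \partial\psi/\partial\nv=0\text{ on }\partial\OO\}.
\]
In this subsection, $M$ denotes either $\OO$ or a component of $\partial\OO$. These connected manifolds cover $\Omb$. Each of them contains a point outside $\Omb$ and is invariant under the flow of $\nabla\psi$ for every $\psi\in\HH$.

\begin{lemma}\label{span}
For every $\av\in M$, the space $\{\nabla\psi(\av):\psi\in\HH\}$ is the whole tangent space $T_\av M$.
\end{lemma}

\begin{proof}
Let $\vv\in T_\av M$ be orthogonal to this subspace. By \eqref{neumann} and the Hahn--Banach theorem, there is a function $w\in L^{r/(r-1)}(\OO)$ such that
\begin{equation}\label{dual}
\vv\cdot\nabla\psi(\av)=\int_\OO w\,\Delta\psi\,d\xv\qquad\forall\psi\in\NN(\OO).
\end{equation}
Taking $\psi\in C_c^\infty(\OO\setminus\{\av\})$, we see from Weyl's lemma that $w$ is harmonic, hence analytic, in the connected open set $\OO\setminus\{\av\}$.

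If $f\in C_c^\infty(\OO\setminus\Omb)$ has zero mean, a solution $\psi\in\NN(\OO)$ of $\Delta\psi=f$ extends to an element of $\HH$, so \eqref{dual} gives $\int_\OO wf\,d\xv=0$. Therefore $w$ is constant in $\OO\setminus\Omb$ and, by analyticity, almost everywhere in $\OO$. By the divergence theorem, the right-hand side of \eqref{dual} then vanishes for all $\psi\in\NN(\OO)$.

Finally, some $\psi\in\NN(\OO)$ agrees with $\xv\mapsto\vv\cdot\xv$ on $M$ near $\av$. If $M=\OO$, cut this function off; if $M\subset\partial\OO$, first extend it from $M$ as a constant along the normals. For this $\psi$, \eqref{dual} reads $|\vv|^2=0$.
\end{proof}

\begin{lemma}\label{flush}
There is $\phi\in C_c^\infty(B\times(0,1))$ with
\[
\Delta\phi=0\ \text{ in }\Om\times(0,1),\qquad \partial\phi/\partial\nv=0\ \text{ on }(\Gamma\setminus\Gamma_0)\times(0,1),
\]
such that no solution of $\xv'(t)=\nabla\phi(\xv(t),t)$ remains in $\Omb$ for all $t\in[0,1]$.
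\end{lemma}

\begin{proof}
Write $e^{\nabla\psi}$ for the time-one map of the field $\nabla\psi$. Its inverse is $e^{-\nabla\psi}$, so the finite compositions of these maps, with $\psi\in\HH$, form a group $G$. This group acts on each $M$.

Given $\av\in M$, Lemma~\ref{span} provides $\chi_1,\dots,\chi_d\in\HH$ whose gradients at $\av$ form a basis of $T_\av M$. These gradients are the partial derivatives at $0$ of the map
\[
\R^d\ni\lambda\longmapsto e^{\nabla(\lambda_1\chi_1+\dots+\lambda_d\chi_d)}(\av)\in M.
\]
By the inverse function theorem, every orbit in $M$ is open in $M$. Being connected, $M$ is a single orbit. In particular, each point of $\Omb$ is sent outside $\Omb$ by some $g\in G$. The sets $g^{-1}(\R^N\setminus\Omb)$ are open, so finitely many elements $g_1,\dots,g_\ell$ suffice.

Write $g_1,\ g_2g_1^{-1},\dots,\ g_\ell g_{\ell-1}^{-1}$ in turn as compositions of time-one maps. This gives a list $\psi_1,\dots,\psi_J\in\HH$ such that every $g_i$ is one of the maps
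\begin{equation}\label{partial}
e^{\nabla\psi_j}\circ\dots\circ e^{\nabla\psi_1},\qquad 1\le j\le J.
\end{equation}
Set $\phi(\xv,t):=\sum_j\gamma_j(t)\psi_j(\xv)$, where $\gamma_j\in C_c^\infty((j-1)/J,\,j/J)$ has integral $1$. The flow of $\nabla\phi$ from time $0$ to time $j/J$ is the map \eqref{partial}. Hence each particle starting in $\Omb$ is outside $\Omb$ at one of the times $j/J$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{Sec3}

We take Proposition~\ref{local} for granted. For $\lambda\ne0$ and $\tau\in\R$, the differential equations and the boundary condition in \eqref{bous} are invariant under
\[
(\yv,p,\theta)(\xv,t)\longmapsto(\lambda\yv,\lambda^2p,\lambda^2\theta)(\xv,\lambda(t-\tau)).
\]
Choose $\varepsilon\in(0,T/2)$ so small that the proposition applies to $(\varepsilon\yv_0,\varepsilon^2\theta_0)$ and to $(-\varepsilon\yv_1,\varepsilon^2\theta_1)$. Call the resulting solutions $(\yv^0,p^0,\theta^0)$ and $(\yv^1,p^1,\theta^1)$, and define
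\[
(\yv,p,\theta)(\xv,t):=
\begin{cases}
(\varepsilon^{-1}\yv^0,\ \varepsilon^{-2}p^0,\ \varepsilon^{-2}\theta^0)(\xv,t/\varepsilon), & 0\le t\le\varepsilon,\\
(\zero,0,0), & \varepsilon<t<T-\varepsilon,\\
(-\varepsilon^{-1}\yv^1,\ \varepsilon^{-2}p^1,\ \varepsilon^{-2}\theta^1)(\xv,(T-t)/\varepsilon), & T-\varepsilon\le t\le T.
\end{cases}
\]
The pair $(\yv,\theta)$ vanishes at both junctions. It is therefore continuous on $[0,T]$ with values in $C^2(\Omb)\subset C^{1,\alpha}(\Omb)$, and the equations hold in the sense of distributions on all of $\Om\times(0,T)$. Its initial and final values are $(\yv_0,\theta_0)$ and $(\yv_1,\theta_1)$. \qed

\section{Proof of Proposition~\ref{local}}\label{Sec4}

We look for a velocity of the form $\nabla\phi+\zv$, with $\phi$ given by Lemma~\ref{flush} and $\zv$ in
\[
\Sv:=\{\zv\in C^0([0,1];\Lv^2):\ \|\zv(\cdot,t)\|_{2,\alpha}\le\nu\ \text{ for all }t\in[0,1]\}.
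\]
The number $\nu\in(0,1]$ is fixed below. The set $\Sv$ is nonempty, convex and closed in $C^0([0,1];\Lv^2)$. By \eqref{interp}, it is contained in $C^0([0,1];C^2(\Omb;\R^N))$, and the two spaces induce the same topology on it.

For $\zv\in\Sv$, put $\uv:=\nabla\phi+\pi\zv$. This field satisfies (C), with $R$ independent of $\zv$ and $\nu$. Let $\Zv$ be its flow, and set
\[
Df:=f_t+\uv\cdot\nabla f,\qquad L\wv:=\wv_t+(\uv\cdot\nabla)\wv+\sum_jw_j\nabla u_j.
\]
The product rule gives
\begin{equation}\label{Lie}
L(f\nabla g)=(Df)\nabla g+f\,\nabla(Dg).
\end{equation}

Fix $\rho\in C^\infty(\R^N)$ with $\rho=0$ on $\Omb$ and $\rho>0$ elsewhere. For $(\xv,t)\in\Omb\times[0,1]$, let
\[
I(\xv,t):=\int_0^1\rho(\Zv(\xv,s,t))\,ds.
\]
When $\zv=\zero$, this continuous function is positive by Lemma~\ref{flush}, so it has a minimum $2c>0$. In view of \eqref{stab}, we can now fix $\nu$ so small that $I\ge c$ for every $\zv\in\Sv$.

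On $\Omb\times[0,1]$ we define
\[
\Av(\xv,t):=\Zv(\xv,0,t),\qquad h(\xv,t):=\int_0^t\kv\cdot\Zv(\xv,s,t)\,ds,
\]
and the cut-off function
\[
\beta(\xv,t):=\frac1{I(\xv,t)}\int_t^1\rho(\Zv(\xv,s,t))\,ds.
\]
The temperature $\theta$, and a field $\mv$ that will equal the velocity up to a gradient, are then given by
\begin{equation}\label{weber}
\theta:=\beta\,(\pi\theta_0)(\Av),\qquad \fv:=\beta\,(\pi\yv_0)(\Av),\qquad \mv:=\sum_{j=1}^Nf_j\nabla A_j+\theta\,\nabla h.
\end{equation}
With $\beta$ replaced by $1$, this is Weber's formula for a buoyant fluid. Finally, we set
\begin{equation}\label{F}
F(\zv):=P\mv+(1-t)(\yv_0-P\yv_0).
\end{equation}
The last term accounts for the normal component of $\yv_0$ on $\Gamma_0$.

\begin{lemma}\label{linear}
Let $\|\yv_0\|_{2,\alpha}+\|\theta_0\|_{2,\alpha}\le\delta$ and $\zv\in\Sv$. Then $\theta$ and $\mv$ are $C^1$ on $\Omb\times[0,1]$ and satisfy
\begin{equation}\label{lin}
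D\theta=0,\qquad L\mv=\kv\,\theta,\qquad (\mv,\theta)(\cdot,0)=(\yv_0,\theta_0),\qquad (\mv,\theta)(\cdot,1)=(\zero,0).
\end{equation}
Moreover, with $C$ independent of $\zv$, $t$, $\delta$ and the data,
\begin{equation}\label{bound}
\|\theta(\cdot,t)\|_{2,\alpha}+\|P\mv(\cdot,t)\|_{2,\alpha}+\|\mv_t(\cdot,t)\|_{\Lv^2}\le C\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the space of functions $g\in C^1(\Omb\times[0,1])$ for which
\[
\|g\|_W:=\sup_t\big(\|g(\cdot,t)\|_{2,\alpha}+\|g_t(\cdot,t)\|_{1,\alpha}\big)<\infty.
\]
If $g\in W$, then $\nabla^2g$ and $\nabla g_t$ are continuous in $(\xv,t)$ by interpolation, so $\nabla g$ is $C^1$.

By \eqref{flow}, the components of $\Zv(\cdot,s,\cdot)$ are bounded in $W$, uniformly in $s$ and $\zv$. Since $I\ge c$, the product and chain rules give
\begin{equation}\label{W}
\|A_j\|_W+\|h\|_W+\|\beta\|_W\le C,\qquad \|f_j\|_W+\|\theta\|_W\le C\delta.
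\end{equation}
This yields the regularity of $\theta$ and $\mv$ and the bounds on $\theta$ and $\mv_t$. The bound on $P\mv$ follows from Lemma~\ref{bilinear}, applied to each term of $\mv$.

By \eqref{flow} again, $D$ annihilates $\Zv(\cdot,s,\cdot)$ for each fixed $s$. Hence $D\Av=\zero$ and $DI=0$, and only the variable endpoints of the integrals contribute to $Dh$ and $D\beta$:
\[
Dh=\kv\cdot\xv,\qquad D\beta=-\rho(\xv)/I=0\qquad\text{on }\Omb\times[0,1].
\]
It follows that $D\theta=0$ and $D\fv=\zero$. Then \eqref{Lie} gives $L\mv=\theta\,\nabla(\kv\cdot\xv)=\kv\,\theta$. At $t=0$ we have $\Av=\xv$, $h=0$ and $\beta=1$, while $\beta=0$ at $t=1$. This proves \eqref{lin}.
\end{proof}

\begin{lemma}\label{fixed}
If $\delta>0$ is small enough and $\|\yv_0\|_{2,\alpha}+\|\theta_0\|_{2,\alpha}\le\delta$, then $F$ has a fixed point in $\Sv$.
\end{lemma}

\begin{proof}
By \eqref{bound} and (B),
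\[
\|F(\zv)(\cdot,t)\|_{2,\alpha}+\|\partial_tF(\zv)(\cdot,t)\|_{\Lv^2}\le C\delta.
\]
Choose $\delta$ with $C\delta\le\nu$. Then $F(\Sv)\subset\Sv$, and $F(\Sv)$ is relatively compact in $C^0([0,1];\Lv^2)$ by the Arzel\`a--Ascoli theorem.

Let $\zv^n\to\zv$ in $\Sv$. This convergence is uniform, so the flows converge uniformly by \eqref{stab}. Hence so do $\Av^n$, $h^n$, $\beta^n$, $\fv^n$ and $\theta^n$. By \eqref{W} and \eqref{interp}, so do $\nabla\Av^n$ and $\nabla h^n$. Therefore $\mv^n\to\mv$ uniformly, and $F(\zv^n)\to F(\zv)$ in $C^0([0,1];\Lv^2)$.

Thus $F$ is a continuous map of a nonempty closed convex set into itself, with relatively compact image. Schauder's theorem \cite[Corollary~11.2]{GT} provides a fixed point.
\end{proof}

Let $\zv$ be this fixed point, let $\theta$ and $\mv$ be given by \eqref{weber}, and let $\yv$ be the restriction of $\uv$ to $\Omb\times[0,1]$. By \eqref{F},
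\begin{equation}\label{y}
\yv=\nabla\phi+\zv=\nabla\phi+P\mv+(1-t)(\yv_0-P\yv_0).
\end{equation}
Both $\yv$ and $\theta$ are continuous in time with values in $C^2(\Omb)$, by \eqref{bound} and \eqref{interp}. Each term on the right of \eqref{y} is divergence-free in $\Om$ and tangent to $\Gamma\setminus\Gamma_0$. Since $\phi$ vanishes at $t=0$ and $t=1$, \eqref{lin} gives
\[
\theta_t+\yv\cdot\nabla\theta=0,\qquad (\yv,\theta)(\cdot,0)=(\yv_0,\theta_0),\qquad (\yv,\theta)(\cdot,1)=(\zero,0).
\]

Only the momentum equation remains. By \eqref{y}, the field $\yv-\mv$ belongs to $C^1([0,1];\Lv^2)$ and takes its values in the kernel of $P$. Hence $\yv=\mv+\nabla q$, where $q\in C^1([0,1];H^1(\Om))$ has zero mean. As $\nabla q=\yv-\mv$ is $C^1$ in $\xv$, the identity $L\nabla q=\nabla Dq$ from \eqref{Lie} holds in the sense of distributions. Recalling that $\uv=\yv$ in $\Om$, we obtain
\[
\yv_t+(\yv\cdot\nabla)\yv+\tfrac12\nabla|\yv|^2=L\yv=L\mv+L\nabla q=\kv\,\theta+\nabla(q_t+\yv\cdot\nabla q).
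\]
This is the first equation of \eqref{bous}, with
\[
p:=\tfrac12|\yv|^2-q_t-\yv\cdot\nabla q\in C^0([0,1];L^2(\Om)).
\]
Proposition~\ref{local} is proved, and Theorem~\ref{main} with it. \qed

\begin{thebibliography}{99}

\bibitem{ADN} S.~Agmon, A.~Douglis and L.~Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions.~I}, Comm. Pure Appl. Math. 12 (1959), 623--727.

\bibitem{CFLMS} F.~W.~Chaves-Silva, E.~Fern\'andez-Cara, K.~Le Balc'h, J.~L.~F.~Machado and D.~A.~Souza, \emph{Small-time global exact controllability to the trajectories for the viscous Boussinesq system}, arXiv:2006.01682.

\bibitem{Constantin} P.~Constantin, \emph{An Eulerian--Lagrangian approach for incompressible fluids: local theory}, J. Amer. Math. Soc. 14 (2001), 263--278; arXiv:math/0004059.

\bibitem{Coron93} J.-M.~Coron, \emph{Contr\^olabilit\'e exacte fronti\`ere de l'\'equation d'Euler des fluides parfaits incompressibles bidimensionnels}, C. R. Acad. Sci. Paris S\'er. I Math. 317 (1993), 271--276.

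\bibitem{Coron96} J.-M.~Coron, \emph{On the controllability of 2-D incompressible perfect fluids}, J. Math. Pures Appl. 75 (1996), 155--188.

\bibitem{CoronNS} J.-M.~Coron, \emph{On the controllability of the 2-D incompressible Navier--Stokes equations with the Navier slip boundary conditions}, ESAIM Control Optim. Calc. Var. 1 (1996), 35--75.

\bibitem{CMS} J.-M.~Coron, F.~Marbach and F.~Sueur, \emph{Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions}, J. Eur. Math. Soc. 22 (2020), 1625--1673; arXiv:1612.08087.

\bibitem{FSS} E.~Fern\'andez-Cara, M.~C.~Santos and D.~A.~Souza, \emph{Boundary controllability of incompressible Euler fluids with Boussinesq heat effects}, Math. Control Signals Systems 28 (2016); arXiv:2402.06709.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.

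\bibitem{Glass97} O.~Glass, \emph{Contr\^olabilit\'e exacte fronti\`ere de l'\'equation d'Euler des fluides parfaits incompressibles en dimension 3}, C. R. Acad. Sci. Paris S\'er. I Math. 325 (1997), 987--992.

\bibitem{Glass00} O.~Glass, \emph{Exact boundary controllability of 3-D Euler equation}, ESAIM Control Optim. Calc. Var. 5 (2000), 1--44.

\bibitem{Hartman} P.~Hartman, \emph{Ordinary Differential Equations}, Wiley, New York, 1964.

\bibitem{HLZ} F.~Huang, Z.~Liu and Y.~Zhuo, \emph{Global controllability of the Navier--Stokes equations with no-slip walls}, arXiv:2612.21185.

\bibitem{PR} B.~C.~Pooley and J.~C.~Robinson, \emph{An Eulerian--Lagrangian form for the Euler equations in Sobolev spaces}, arXiv:1403.7071.

\end{thebibliography}

\end{document}
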